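\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bD}{\bm{\mathcal{D}}}
\newcommand{\bK}{\bm{K}}
\newcommand{\hx}{\hat{\bm{x}}}

\begin{document}

\title{A short proof of the accuracy bound for approximate Nash equilibria of distributed aggregative games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Xu, Chen, Qi, and Hong on aggregative games whose feasible sets are replaced by inscribed polyhedrons. It says that the resulting equilibrium is an $\epsilon$-Nash equilibrium of the original game, and it bounds $\epsilon$ through Hausdorff distances and the Lyapunov constants of a distributed algorithm. We prove it in two short steps. First, a classical rounding argument bounds each player's gain from deviating by its Lipschitz constant times its own Hausdorff distance. Then, by evaluating the Lyapunov inequalities at a single point, we show that this product never exceeds the bound in the theorem. The theorem follows with its original assumptions and constants, without polyhedral geometry or perturbed systems. For completeness, we also give an explicit Lyapunov function and an example in which the first step is sharp.
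\end{abstract}

\begin{IEEEkeywords}
Aggregative game; $\epsilon$-Nash equilibrium; Inscribed polyhedron; Hausdorff distance.
\end{IEEEkeywords}

\section{Introduction}
In an aggregative game, the players affect one another only through an average of their contributions. Such games model, for instance, electricity consumers who face a common price \cite{ye}. When no player observes the average, a Nash equilibrium (NE) has to be computed over a network, typically by projected gradient steps \cite{koshal,liang}.

To make the projections cheaper, Xu, Chen, Qi, and Hong \cite{xu} replaced each feasible set by an inscribed polyhedron. Their main result is that the new equilibrium is an $\epsilon$-NE of the original game \cite[Theorem 1]{xu}, with an explicit bound on $\epsilon$ \cite[Theorem 2]{xu}. Both proofs estimate the distance between the two equilibria. The first inserts vertices one at a time, controls the facet normals, and invokes a stability theorem for variational inequalities. The second combines the exponential convergence established in \cite{liang}, a converse Lyapunov theorem, a comparison of projections by circular arcs, and ultimate boundedness of a perturbed system. Later, \cite{xu2} took the perturbation route for robust games as well. We know of no other proof of the bound in \cite{xu}.

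Games with reduced strategy sets also have an older literature, including \cite{fl}. For continuous games, \cite[Section 3]{stein} obtained approximate correlated equilibria from sampled games, while \cite[Lemmas 3.2 and 3.5]{dfs} obtained approximate best responses by moving an exact one to a nearby grid point. Recently, \cite[Section 2.3]{sun} used the same kind of rounding for the gap function of a variational inequality on an inner polytope. Rounding does not involve the distance between equilibria. However, it does not by itself give the bound of \cite{xu}, whose constants come from an unspecified Lyapunov function and could conceivably be small.

Our aim is to rule this out, so that rounding proves the whole theorem. The contributions are as follows.
\begin{itemize}
\item We apply rounding to the model of \cite{xu} and obtain an error that is linear in the Hausdorff distance, whereas the bound in \cite{xu} has the order of its square root. The idea of this step is the classical one just described.
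\item We show that the constants of every admissible Lyapunov function obey one elementary inequality, which turns the linear estimate into the exact bound of \cite[Theorem 2]{xu}. This is the new step.
\item We write down a quadratic Lyapunov function, following the estimates of \cite{liang}. Hence the existence of these constants and the convergence of the algorithm need not be quoted either.
\end{itemize}

Section \ref{s:model} fixes the model. Sections \ref{s:approx} and \ref{s:alg} contain the two steps of the proof, Section \ref{s:ex} gives the example, and Section \ref{s:con} concludes. Two routine lemmas are proved in the appendices.

\section{Aggregative game model}\label{s:model}
This section collects the elementary facts that we use and recalls the setting of \cite{xu}.

\subsection{Notations and preliminaries}
Norms are Euclidean, $col$ stacks vectors, $\bm{1}_N$ is the all-ones vector, and $\otimes$ is the Kronecker product. The projection $\Pi_K$ onto a nonempty closed convex set $K$ is $1$-Lipschitz. For $x\in K$ and $\beta>0$, it satisfies \cite[Section 1.5]{fp}
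\begin{equation}\label{e:proj}
x=\Pi_K(x-\beta w)\ \Leftrightarrow\ w^\T(y-x)\ge0,\ \forall y\in K.
\end{equation}
For nonempty compact convex sets $D\subseteq K$, the Hausdorff distance is
\[
H(K,D)=\max_{x\in K}\|x-\Pi_D(x)\|.
\]

Let $S$ be the subspace of vectors $\bs=col(\sigma_1,\dots,\sigma_N)\in\R^{MN}$ with $\sum_i\sigma_i=0$, and let $P$ be the orthogonal projector onto $S$. A digraph with weights $a_{ij}\ge0$ has the Laplacian $L=\operatorname{diag}(\sum_j a_{ij})-[a_{ij}]$, so $L\bm{1}_N=0$. It is weight-balanced if $\bm{1}_N^\T L=0$, in which case $\bs^\T(L\otimes I_M)\bs=\frac12\sum_{i,j}a_{ij}\|\sigma_i-\sigma_j\|^2$. If it is also strongly connected, this form vanishes only on $S^\perp$. Hence
\begin{equation}\label{e:graph}
\bs^\T(L\otimes I_M)\bs\ge\lambda\|\bs\|^2,\quad\forall\bs\in S,
\end{equation}
where $\lambda$ is the least positive eigenvalue of $(L+L^\T)/2$.

\subsection{Problem formulation}
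There are $N\ge2$ players. Player $i$ chooses $x_i$ in a nonempty set $\Omega_i\subseteq\R^n$ and, given the other actions $\bx_{-i}$, faces the problem
\begin{equation}\label{e:game}
\min_{x_i\in\Omega_i}J_i(x_i,\bx_{-i}).
\end{equation}
Here $J_i(\bx)=f_i(x_i,\mathcal Q(\bx))$, with $\mathcal Q(\bx)=\frac1N\sum_jq_j(x_j)\in\R^M$. Put $\bO=\prod_i\Omega_i$, and leave aside the trivial case in which $\bO$ is one point.

\begin{definition}
For $\epsilon\ge0$, a profile $\bx\in\bO$ is an $\epsilon$-NE of \eqref{e:game} if $J_i(\bx)\le J_i(x_i',\bx_{-i})+\epsilon$ for all $i$ and all $x_i'\in\Omega_i$. An NE is a $0$-NE.
\end{definition}

Write $\bq(\bx)=col(q_i(x_i))$ and $F(\bx)=col(\nabla_{x_i}J_i(\bx))$. Let $U_i(x_i,\zeta_i)$ be the chain-rule expression for $\nabla_{x_i}J_i$ with a local estimate $\zeta_i$ in place of $\mathcal Q(\bx)$. With $U=col(U_i)$, we have
\[
F(\bx)=U(\bx,\bm{1}_N\otimes\mathcal Q(\bx)).
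\]
The hypotheses are those of \cite{xu}.

\begin{assumption}\label{a:1}\mbox{}
\begin{itemize}
\item Every $\Omega_i$ is convex and compact.
\item $J_i$ and $q_i$ are continuously differentiable in $x_i$, and $J_i$ is $\varsigma_i$-Lipschitz on $\bO$. For some $\kappa>0$ and all $\bx,\bx'\in\bO$,
\[
(F(\bx)-F(\bx'))^\T(\bx-\bx')\ge\kappa\|\bx-\bx'\|^2.
\]
\item For some $c_1,c_2,c_3>0$, $U$ is $c_1$-Lipschitz in $\bx\in\bO$ and $c_2$-Lipschitz in $\bm\zeta$, and each $q_i$ is $c_3$-Lipschitz on $\Omega_i$.
\item The players communicate over a weight-balanced, strongly connected digraph.
\end{itemize}
\end{assumption}

Set $c=c_1+c_2c_3$. As in \cite{xu}, fix a step size $0<\beta_1<2\kappa/c^2$, and put $g=\beta_1(2\kappa-\beta_1c^2)/2>0$. The next lemma is the usual contraction argument, recalled in Appendix \ref{app:1}.

\begin{lemma}\label{l:1}
Let $\bK=\prod_iK_i$, where each $K_i\subseteq\Omega_i$ is nonempty, compact, and convex. Under Assumption \ref{a:1}, the map
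\[
T_{\bK}(\bx)=\Pi_{\bK}(\bx-\beta_1F(\bx))
\]
is $(1-g)$-Lipschitz on $\bO$. Its unique fixed point $\bx^*(\bK)$ is the unique NE of the game with action sets $K_i$.
\end{lemma}

\section{Problem approximation}\label{s:approx}
Let $\mathcal D_i\subseteq\Omega_i$ be an inscribed polyhedron, that is, the convex hull of finitely many boundary points of $\Omega_i$. The approximate game is
\begin{equation}\label{e:approx}
\min_{x_i\in\mathcal D_i}J_i(x_i,\bx_{-i}).
\end{equation}
Put $\bD=\prod_i\mathcal D_i$, $h_i=H(\Omega_i,\mathcal D_i)$, and $\bm H=col(h_i)$. Abbreviate the equilibria of \eqref{e:game} and \eqref{e:approx} as $\bx^*=\bx^*(\bO)$ and $\hx=\bx^*(\bD)$. The most that player $i$ can gain by deviating from $\hx$ in the original game is
\[
\epsilon_i=J_i(\hx)-\min_{x_i\in\Omega_i}J_i(x_i,\hx_{-i}).
\]
The first step is a quantitative form of \cite[Theorem 1]{xu}.

\begin{theorem}\label{t:1}
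Under Assumption \ref{a:1}, $\epsilon_i\le\varsigma_ih_i$ for every $i$. Thus the NE of \eqref{e:approx} is an $\epsilon$-NE of \eqref{e:game} with $\epsilon=\max_i\varsigma_ih_i$, which tends to zero with $\bm H$.
\end{theorem}
\begin{IEEEproof}
Let $x_i\in\Omega_i$. The action $\Pi_{\mathcal D_i}(x_i)$ is allowed in \eqref{e:approx} and lies within $h_i$ of $x_i$. Therefore
\[
J_i(\hx)\le J_i(\Pi_{\mathcal D_i}(x_i),\hx_{-i})\le J_i(x_i,\hx_{-i})+\varsigma_ih_i.
\]
Minimizing over $x_i$ gives the claim.
\end{IEEEproof}

\begin{remark}
The proof in \cite{xu} also passes through the fact that $\hx\to\bx^*$ as $\bm H\to0$. We do not need it, but the argument of Falk \cite{falk} gives it directly. Use strong monotonicity, then \eqref{e:proj} at $\bx^*$, and then \eqref{e:proj} at $\hx$:
\begin{align*}
\kappa\|\hx-\bx^*\|^2&\le(F(\hx)-F(\bx^*))^\T(\hx-\bx^*)\\
&\le F(\hx)^\T(\hx-\bx^*)\\
&\le F(\hx)^\T(\Pi_{\bD}(\bx^*)-\bx^*)\le\|\bm H\|\max_{\bO}\|F\|.
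\end{align*}
\end{remark}

\section{Distributed algorithm}\label{s:alg}
The bound of \cite{xu} is expressed through constants attached to an algorithm, so we recall the algorithm before stating it. For $\bK$ as in Lemma \ref{l:1}, player $i$ starts from $x_i(0)\in K_i$ and $\phi_i(0)=0$, and runs
\begin{equation}\label{e:alg}
\begin{aligned}
\dot x_i&=y_i-x_i, & y_i&=\Pi_{K_i}(x_i-\beta_1U_i(x_i,\zeta_i)),\\
\dot\phi_i&=\beta_2\sum_ja_{ij}(\zeta_j-\zeta_i), & \zeta_i&=\phi_i+q_i(x_i).
\end{aligned}
\end{equation}
This is the algorithm of \cite{liang} when $\bK=\bO$, and that of \cite{xu} when $\bK=\bD$. We take
\begin{equation}\label{e:gain}
\beta_2>\frac{4c_2c_3}{\lambda(2\kappa-\beta_1c^2)}.
\end{equation}
Both papers require this with the larger numerator $2c_2c_3(2+\beta_1\kappa+2\beta_1c)$, so all their gains are covered.

The tracking error is $\bs=\bm\zeta-\bm{1}_N\otimes\mathcal Q(\bx)=\bm\phi+P\bq(\bx)$. Weight balance keeps $\sum_i\phi_i=0$, and so $\bs\in S$. For $\bz=col(\bx,\bs)\in\bK\times S$, the dynamics read
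\begin{equation}\label{e:G}
\dot\bz=G_{\bK}(\bz)=
\begin{bmatrix}\by-\bx\\-\beta_2(L\otimes I_M)\bs+P\bq'(\bx)(\by-\bx)\end{bmatrix},
\end{equation}
where $\bq'$ is the Jacobian of $\bq$ and
\[
\by=\Pi_{\bK}\big(\bx-\beta_1U(\bx,\bm{1}_N\otimes\mathcal Q(\bx)+\bs)\big).
\]
The segment from $\bx$ to $\by$ lies in $\bO$, where $\bq$ is $c_3$-Lipschitz. Hence
\begin{equation}\label{e:rho}
\|P\bq'(\bx)(\by-\bx)\|\le c_3\|\by-\bx\|.
\end{equation}

Let $\bz^*=col(\bx^*(\bK),0)$. Following \cite{xu}, consider differentiable functions $V$ for which there are $a_1,\dots,a_4>0$ with
\begin{subequations}\label{e:V}
\begin{gather}
a_1\|\bz-\bz^*\|^2\le V(\bz)\le a_2\|\bz-\bz^*\|^2,\label{e:Va}\\
\nabla V(\bz)^\T G_{\bK}(\bz)\le-a_3\|\bz-\bz^*\|^2,\label{e:Vb}\\
\|\nabla V(\bz)\|\le a_4\|\bz-\bz^*\|.\label{e:Vc}
\end{gather}
\end{subequations}
The next lemma, proved in Appendix \ref{app:2}, shows that such functions exist. It plays no other part in the accuracy bound.

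\begin{lemma}\label{l:2}
Under Assumption \ref{a:1} and \eqref{e:gain}, the function
\[
V(\bz)=\tfrac12c_3(2-g)\|\bx-\bx^*(\bK)\|^2+\tfrac12\beta_1c_2\|\bs\|^2
\]
satisfies \eqref{e:V} on $\bK\times S$. Along \eqref{e:alg}, $\bz(t)\to\bz^*$ exponentially.
\end{lemma}

We now come to the main theorem, which is \cite[Theorem 2]{xu}. It involves the quantity
\[
\delta(\bm H)=(1+c_3)\sqrt{\sum_{j=1}^N\Big(\frac2{\nu_j}\arccos(1-\nu_jh_j)+h_j\Big)^2}.
\]
In \cite{xu}, $\nu_j$ is the curvature of an auxiliary arc constructed from $\Omega_j$. We allow any $\nu_j>0$ for which the formula is defined.

\begin{theorem}\label{t:2}
Under Assumption \ref{a:1}, take $\bK=\bO$ and let $V$ be any function satisfying \eqref{e:V} on a neighborhood of $\bz^*$ in $\bO\times S$. Then, for every $\mu\in(0,1)$ and every player $i$,
\begin{equation}\label{e:main}
\epsilon_i\le\varsigma_ih_i\le\frac{2a_4}{a_3}\sqrt{\frac{a_2}{a_1}}\,\frac{\varsigma_i}{\mu}\,\delta(\bm H).
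\end{equation}
In particular, $\hx$ is an $\epsilon$-NE of \eqref{e:game} with $\epsilon$ at most the largest of the right-hand sides.
\end{theorem}
\begin{IEEEproof}
The first inequality is Theorem \ref{t:1}. For the second, choose a point $\bz=col(\bx,0)$ of the neighborhood with $r=\|\bx-\bx^*\|>0$. There is one because $\bO$ is convex and is not a single point. Since $\bs=0$, we have $\by=T_{\bO}(\bx)$, and Lemma \ref{l:1} gives
\[
\|\by-\bx\|\le\|T_{\bO}(\bx)-T_{\bO}(\bx^*)\|+\|\bx^*-\bx\|\le2r.
\]
Thus $\|G_{\bO}(\bz)\|\le2(1+c_3)r$ by \eqref{e:G} and \eqref{e:rho}. Now \eqref{e:Vb} and \eqref{e:Vc} yield
\[
a_3r^2\le\|\nabla V(\bz)\|\,\|G_{\bO}(\bz)\|\le2(1+c_3)a_4r^2,
\]
that is,
\begin{equation}\label{e:key}
\frac{2a_4}{a_3}(1+c_3)\ge1.
\end{equation}
Since $\delta(\bm H)\ge(1+c_3)h_i$, it follows that $h_i\le(2a_4/a_3)\delta(\bm H)$. Finally, $a_2\ge a_1$ by \eqref{e:Va}, and $\mu<1$, which gives \eqref{e:main}.
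\end{IEEEproof}

\begin{remark}
The middle term of \eqref{e:main} depends only on the data of player $i$, and it has a better order than the last term. Indeed, $\arccos(1-t)\ge\sqrt{2t}$ gives $\delta(\bm H)\ge\sqrt{8h_i/\nu_i}$. For $n\ge2$, a convex body has inscribed polyhedrons with at most $s$ vertices at Hausdorff distance $O(s^{-2/(n-1)})$ \cite{bronstein}. So $O(\epsilon^{-(n-1)/2})$ vertices per player suffice for accuracy $\epsilon$. With fixed $\nu_i$, the last term of \eqref{e:main} gives $O(\epsilon^{-(n-1)})$.
\end{remark}

\section{Illustrative example}\label{s:ex}
We test Theorem \ref{t:1} on a game that can be solved by hand. Let each $\Omega_i$ be the unit disk and each $\mathcal D_i$ the same inscribed regular $s$-gon, so that $h_i=h=1-\cos(\pi/s)$. Let $w$ be the outer unit normal of one edge. For $0<\kappa<1$, take $q_i(x_i)=x_i$ and
\[
J_i(\bx)=\tfrac\kappa2\|x_i\|^2-w^\T x_i.
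\]
On a ring network, Assumption \ref{a:1} holds with $\varsigma_i=1+\kappa$. The equilibrium actions are the projections of $w/\kappa$ onto the two sets, namely $x_i^*=w$ and $\hat x_i=(1-h)w$. Hence
\[
\epsilon_i=(1-\kappa)h+\tfrac\kappa2h^2\ge\frac{1-\kappa}{1+\kappa}\,\varsigma_ih_i.
\]
Letting $s\to\infty$ shows that the linear order in Theorem \ref{t:1} cannot be improved. Letting $\kappa\to0$ shows the same for its constant.

\section{Conclusion}\label{s:con}
The approximation theorem of \cite{xu} has been derived from two facts. A deviation can be rounded to the polyhedron at a cost of at most $\varsigma_ih_i$, and the Lyapunov constants always satisfy \eqref{e:key}. Neither fact compares the two equilibria or the two flows. Since no vertex or facet appears in the proof, the result holds for all nonempty compact convex subsets $\mathcal D_i\subseteq\Omega_i$.

\appendices
\section{Proof of Lemma \ref{l:1}}\label{app:1}
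The map $\bm{1}_N\otimes\mathcal Q=(I-P)\bq$ is $c_3$-Lipschitz on $\bO$, so $F$ is $c$-Lipschitz. For $\bx,\bx'\in\bO$, expanding the square gives
\begin{align*}
&\|T_{\bK}(\bx)-T_{\bK}(\bx')\|^2\\
&\quad\le\|\bx-\bx'-\beta_1(F(\bx)-F(\bx'))\|^2\\
&\quad\le(1-2\beta_1\kappa+\beta_1^2c^2)\|\bx-\bx'\|^2.
\end{align*}
The last factor equals $1-2g$. Hence $g\le1/2$, and the Lipschitz bound follows from $1-2g\le(1-g)^2$. By the contraction principle, $T_{\bK}$ has a unique fixed point.

By \eqref{e:proj}, a point $\bx\in\bK$ is fixed exactly when
\[
\nabla_{x_i}J_i(\bx)^\T(x_i'-x_i)\ge0,\quad\forall i,\ \forall x_i'\in K_i.
\]
Monotonicity of $F$, applied to profiles that differ only in block $i$, shows that $J_i(\cdot,\bx_{-i})$ is convex on $\Omega_i$. So this condition holds exactly when every $x_i$ minimizes $J_i(\cdot,\bx_{-i})$ over $K_i$.\hfill$\square$

\section{Proof of Lemma \ref{l:2}}\label{app:2}
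We bound the two subsystems as in \cite{liang}, and then add the bounds. Put $u=\|\bx-\bx^*(\bK)\|$, $v=\|\bs\|$, $b=\beta_1c_2$, and $p=c_3(2-g)$, so that $V=(pu^2+bv^2)/2$. Then \eqref{e:Va} and \eqref{e:Vc} hold with $2a_1=\min\{p,b\}$ and $2a_2=a_4=\max\{p,b\}$.

Since $\|\by-T_{\bK}(\bx)\|\le bv$, Lemma \ref{l:1} gives
\begin{align*}
\|\by-\bx^*(\bK)\|&\le(1-g)u+bv,\\
\|\by-\bx\|&\le(2-g)u+bv.
\end{align*}
With \eqref{e:graph} and \eqref{e:rho}, the two components of $G_{\bK}$ therefore satisfy
\begin{align*}
(\bx-\bx^*(\bK))^\T\dot\bx&\le-gu^2+buv,\\
\bs^\T\dot\bs&\le-(\beta_2\lambda-c_3b)v^2+puv.
\end{align*}
Adding these with weights $p$ and $b$, we get
\[
\nabla V^\T G_{\bK}\le-\begin{bmatrix}u&v\end{bmatrix}
\begin{bmatrix}pg&-pb\\-pb&b(\beta_2\lambda-c_3b)\end{bmatrix}
\begin{bmatrix}u\\v\end{bmatrix}.
\]
The matrix has first entry $pg>0$ and determinant $pb(g\beta_2\lambda-2c_3b)$, which is positive by \eqref{e:gain}. Its least eigenvalue is thus positive and serves as $a_3$ in \eqref{e:Vb}.

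It remains to check that the solution exists and stays in $\bK\times S$. Replace $x_i$ by $\Pi_{K_i}(x_i)$ in the formulas for $y_i$ and $\zeta_i$ in \eqref{e:alg}. The system in $(\bx,\bm\phi)$ is then globally Lipschitz and has a unique solution for all $t\ge0$. Moreover,
\[
\bx(t)=e^{-t}\bx(0)+\int_0^te^{\tau-t}\by(\tau)\,d\tau
\]
is an average of points of $\bK$. So $\bx(t)\in\bK$, and the replacement has no effect. We have already seen that $\bs(t)\in S$. Now \eqref{e:V} gives $\dot V\le-(a_3/a_2)V$, and therefore
\[
\|\bz(t)-\bz^*\|\le\sqrt{a_2/a_1}\,e^{-a_3t/(2a_2)}\|\bz(0)-\bz^*\|,
\]
as claimed.\hfill$\square$

\end{document}
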